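# COMPRESSED LEARNING OF DEEP NETWORKS BELOW THE RECOVERY LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that classifying a sparse signal with a deep network takes asymptotically fewer linear measurements than recovering it. For every $\delta>0$, one random matrix with $\delta k+O(\log n)$ rows allows any spectrally normalized network of fixed depth to be evaluated, to fixed accuracy, on $k$-sparse signals in $\mathbb R^n$. The width and the data distribution are arbitrary. For approximately sparse signals, $\delta k\log(en/k)+O(\log n)$ rows suffice. We also show that $o(k)$ rows are possible exactly when $\log n=o(k)$, that general Lipschitz classifiers admit no such saving, and that the usual sensing matrices miss the saving on a texture classification problem.

*Index Terms*— Compressed Learning, Neural Networks, Sparse Recovery, Separate Analyticity, Delsarte-Goethals Frames.

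## 1. INTRODUCTION

Recovering a signal with $k$ nonzero entries takes at least $k$ linear measurements, and stable recovery takes order $k\log(n/k)$ [10]. Many sensors are built only to assign a label. A basic question is whether the label can be obtained from measurements too few to determine the signal.

Calderbank and Jafarpour [1], building on their work with Schapire [2], showed that a linear SVM trained in the measurement domain competes with the best linear classifier in the data domain. Their bounds use as many measurements as recovery does. Fewer are known to suffice for linear classifiers with a large margin [3], and for special data models such as Gaussian mixtures [4].

Compressed learning is now commonly done with neural networks [5], for which the theory is weaker. Daniely, Lazic, Singer and Talwar [6] decode coordinates of the signal inside the network, and Cai, Li, Sun and Wang [7] use a stable embedding of all sparse vectors. Both need at least $k$ measurements. The bound of Kabán and Thummanusarn [8] depends on the Frobenius norm of the first layer, whose square can be $n$ when the spectral norm is one. We know of no earlier bound below the recovery limit for general networks of bounded spectral norm.

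In this paper we show that, at any fixed depth and margin, an arbitrarily small fraction of the recovery budget is asymptotically enough. The matrix is chosen without knowledge of the network or the data. It locates the few largest coordinates, splits all coordinates into buckets, measures a small fraction of the buckets well, and ignores the others. Uneven treatment of the coordinates is necessary: unit-norm tight frames and Gaussian matrices can require the full order $k\log n$.

The reason is a structural property of networks. If a vector is a sum of many small orthogonal pieces, then the output of the network can be estimated from a small random fraction of those pieces, in any dimension and at any width. We prove this by replacing the layers, one at a time, with multi-affine maps, for which random sampling gives unbiased estimates.

Several ideas are borrowed. Additive functionals can be estimated when their argument cannot [11, 12], and bounded multilinear forms can be estimated by sampling [13, 14]. Complex analysis is used to undo erasures in [15]. We use Bernstein's argument for separately analytic functions (see [16]) and a change of variable from Barvinok's interpolation method [17]. Hashing and local recovery are standard [18, 19]. The new step is Lemma 4.3, which passes through a nonlinear layer at a cost independent of its width.

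## 2. BACKGROUND AND NOTATION

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-one vector, and $\|\cdot\|$ for the Euclidean or operator norm. The Euclidean distance from $x$ to the $k$-sparse vectors is $\sigma_k(x)$. For a random vector, $\|\Phi\|_{L^q}=(\mathbb E\|\Phi\|^q)^{1/q}$. We use three classical facts.

**Polarization.** A map of several vector arguments is *multi-affine* if it is affine in each. If $F$ is a polynomial map of degree at most $J$, then
$$\widetilde F(v^1,\dots,v^J)=\frac1{J!}\sum_{\emptyset\ne I\subseteq[J]}(-1)^{J-|I|}|I|^J\,F\Big(\frac1{|I|}\sum_{r\in I}v^r\Big)\tag{1}$$
is multi-affine and $\widetilde F(v,\dots,v)=F(v)$. The coefficients sum to $1$, and their absolute values sum to at most $6^J$.

**Moments.** Let $q$ be a multilinear polynomial of degree at most $d$, without constant term, in independent centered variables. Let $s^2$ be the sum of its squared coefficients. Then
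$$\|q\|_{L^2}\le s\sqrt v,\qquad \|q\|_{L^4}\le(2K)^ds.\tag{2}$$
The first bound holds if all variances are at most $v\le1$, by orthogonality. The second holds if all variables are bounded by $K\ge1$. Indeed, by convexity, replacing each variable by $K$ times a random sign does not decrease the fourth moment, and Bonami's inequality [20] gives $\|q\|_{L^4}\le3^{d/2}\|q\|_{L^2}$ for signs.

**Chebyshev expansions** [21]. Let $T_j$ be the Chebyshev polynomials shifted to $[0,1]$. For $R>1$, the ellipse
$$E_R=\{\tfrac12+\tfrac14(w+w^{-1}):1\le|w|\le R\}$$
contains $[0,1]$ in its interior and lies within distance $R-1$ of it. On $E_R$ we have $|T_j|\le R^j$. The $j$th Chebyshev coefficient of a polynomial is its integral against a measure on $[0,1]$ of total variation at most $2$. It is also its integral against a complex measure on $\partial E_R$ of total variation at most $2R^{-j}$.

## 3. SPECTRALLY NORMALIZED NETWORKS

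A *network of depth $D$* is a function
$$f(x)=u^\top\rho_D\big(W_D\cdots\rho_1(W_1x)\cdots\big),\qquad \|u\|\le1,\quad\|W_\ell\|\le1,$$
where each $\rho_\ell$ applies a 1-Lipschitz function to each coordinate. These functions may differ between coordinates, so biases are included. The widths are unrestricted. Any network with Lipschitz activations takes this form after rescaling, which divides its margin by the product of its layer norms and Lipschitz constants, as in [9]. The class is closed under $f\mapsto f(c\,\cdot)/c$ for $c>0$.

Labeled examples $(x,l)$ are drawn from a distribution $\mathcal D$ with $\|x\|\le1$ and $l=\pm1$. The best error attainable in the measurement domain of $A$ is
$$\operatorname{err}(A,\mathcal D)=\inf_h\Pr[h(Ax)\ne l].$$
For fixed depth $D$ and margin $\gamma>0$, let $m^*(k,n)$ be the least $m$ for which some random $m\times n$ matrix satisfies
$$\mathbb E_A\operatorname{err}(A,\mathcal D)\le\Pr[l f(x)\le\gamma]+\tfrac1{10}$$
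for all networks $f$ of depth $D$ and all distributions $\mathcal D$ of $k$-sparse data.

Randomness is needed once $m<k$, since a fixed matrix then has a $k$-sparse unit vector $x$ in its kernel and confuses $x$ with $-x$. Recovery fails in this range even for random matrices. If $x$ is uniform on the unit sphere of $k$ fixed coordinates, every estimate of $x$ has mean squared error at least $1-m/k$.

## 4. SENSING MATRICES BELOW THE RECOVERY LIMIT

### 4.1. Two Measures of Regularity

In this subsection and the next, $z$ is a known vector and $x_1,\dots,x_B$ are pairwise orthogonal vectors with
$$\sum_b\|x_b\|^2\le1,\qquad\sum_b\|x_b\|^4\le\tau^4.\tag{3}$$
The goal is to estimate $f(z+\sum_bx_b)$ from few of the $x_b$.

All randomness comes from $\omega=(\omega_1,\dots,\omega_B)$, where the $\omega_b$ are independent infinite sequences of independent uniform variables. Each construction uses finitely many terms, and a *fresh* object uses terms not used before.

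A *$K$-bounded weight* is a random vector $\nu\in[0,K]^B$ such that $\nu_b$ depends only on $\omega_b$ and has mean $1$. A *sample of rate $p$* is a weight with entries in $\{0,1/p\}$. Drawing a sample reveals the $x_b$ on its support.

Put $\operatorname{dist}(\omega,\omega')=\sum_{b:\,\omega_b\ne\omega'_b}\|x_b\|^2$. For a vector-valued function $\Psi$, let $H(\Psi)$ be the least $H$ such that $\|\Psi(\omega)-\Psi(\omega')\|\le H\operatorname{dist}(\omega,\omega')^{1/2}$ for all $\omega,\omega'$. Define
$$|\Phi|_*=\inf_\Psi\big(\|\Phi-\Psi\|_{L^2}+\tau H(\Psi)\big).$$

**Lemma 4.1.** *The quantity $|\Phi|_*$ is a seminorm bounded by $\|\Phi\|_{L^2}$. It does not increase when a 1-Lipschitz map is applied to $\Phi$, or when $\Phi$ is averaged over some of the uniform variables. For real $\Phi$, we have $\operatorname{Var}(\Phi)^{1/2}\le2|\Phi|_*$.*

*Proof.* The first assertion is immediate. For the second, apply the same operation to $\Psi$.

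For the third, let $a$ be a median of a real function $\Psi$, and let $X$ be the distance from $\omega$ to $\{\Psi\le a\}$. Changing $\omega_b$ changes $X$ by at most $\|x_b\|^2$, so the Efron-Stein inequality gives $\operatorname{Var}X\le\tau^4$. Since $X=0$ with probability at least $1/2$, we have $(\mathbb EX)^2\le\operatorname{Var}X$. Hence
$$\mathbb E(\Psi-a)_+^2\le H(\Psi)^2\,\mathbb EX\le H(\Psi)^2\tau^2.$$
The lower tail is treated in the same way. Thus $\operatorname{Var}\Psi\le2\tau^2H(\Psi)^2$, and the triangle inequality finishes the proof. □

Let $P(\nu^1,\dots,\nu^d)$ be a multi-affine map from $(\mathbb R^B)^d$ to a Euclidean space, depending on the samples drawn so far. Abbreviate $P(\mathbf 1,\dots,\mathbf 1)$ to $P(\mathbf 1)$.

- $P$ is *$(s,\theta)$-regular* if, for all fresh, mutually independent, 2-bounded weights $\nu=(\nu^1,\dots,\nu^d)$,
$$\|P(\nu)-P(\mathbf 1)\|_{L^2}\le s,\qquad|P(\nu)|_*\le\theta.$$
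- $P$ is *local* if, for every set $S$ containing the supports of those samples, its values at arguments supported in $S$ can be computed without the vectors $x_b$, $b\notin S$.

Regularity has two consequences. A $K$-bounded weight equals $K\nu'-(K-1)\mathbf 1$ for a 2-bounded weight $\nu'$. Expanding each argument gives, for fresh independent $K$-bounded weights,
$$|P(\nu)|_*\le(2K)^d\theta.\tag{4}$$
Next, for an output coordinate $i$, let $s_i^2$ be the sum of the squared nonconstant coefficients of the multilinear polynomial $P_i(\mathbf 1+w^1,\dots,\mathbf 1+w^d)$. Taking the $w^r_b$ to be random signs gives
$$\mathbb E\sum_is_i^2\le s^2.\tag{5}$$

### 4.2. Evaluating a Network from a Fraction of Its Input

Fix $K\ge4$ and an integer $L\ge1$. For $v\in[0,K]^B$, let $\beta(v)$ have independent coordinates distributed as $(K/L)\operatorname{Bin}(L,v_b/K)$. We write $\mathbb E_\beta$ for the average over these binomial variables only. For any function $F$, the average $\mathbb E_\beta F(\beta(v))$ is a polynomial in $v$, so it is also defined for complex $v$.

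We first show that this smoothing keeps exponentials bounded near the segment joining two weights, whatever their frequency.

**Lemma 4.2.** *There is an absolute constant $c>0$ with the following property. Let $y,\mu$ be $(K/2)$-bounded weights, let $a\in\mathbb R^B$, and put*
$$g(t)=\mathbb E_\beta\exp\big(\mathrm i\,a^\top\beta(y+t(\mu-y))\big).$$
*Then $\mathbb E|g(t)|^2\le1$ for every complex $t$ within distance $\eta=c/(KL^2)$ of $[0,1]$.*

*Proof.* We have
$$g(t)=\prod_b\big(1+q_b(e^{\mathrm i\alpha_b}-1)\big)^L,\qquad\alpha_b=\frac{Ka_b}L,\quad q_b=\frac{y_b+t(\mu_b-y_b)}K.$$
The factors are independent, so we consider one and drop its index.

Choose $t_0\in[0,1]$ with $|t-t_0|\le\eta$. Then $q=q_0+(t-t_0)\Delta$, where $0\le q_0\le1/2$, $\mathbb Eq_0=1/K$, $|\Delta|\le1/2$ and $\mathbb E\Delta=0$. Put $v=1-\cos\alpha$, so that $\sin^2\alpha\le2v\le4$. Then
$$|1+q(e^{\mathrm i\alpha}-1)|^2=1-2v(\operatorname{Re}q-|q|^2)-2\operatorname{Im}q\,\sin\alpha=X+Y,$$
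where
$$X=1-2vq_0(1-q_0)\in[0,1],\qquad Y=-2\Delta\operatorname{Im}t\,\sin\alpha+O(\eta v).$$
It follows that $\mathbb EX\le1-v/K$, $\mathbb EY=O(\eta v)$ and $|Y|=O(\eta\sqrt v)$. In particular $|Y|\le1/L$ if $c$ is small. Taylor's formula and the bound $|1-X^{L-1}|\le Lv$ give
$$(X+Y)^L=X^L+LX^{L-1}Y+O(L^2Y^2)\le X+LY+O(L^2\eta v).$$
The expectation is at most $1-v/K+O(L^2\eta v)$, which is at most $1$ if $c$ is small. □

**Lemma 4.3.** *Given $d,s\ge1$, $0<p\le1/2$ and $0<\varepsilon<1$, there are $d',s'\ge1$, depending only on these four numbers, with the following property. Let $P$ be local, multi-affine in $d$ arguments, and $(s,\theta)$-regular with $\theta\le1$. Let $\rho$ be coordinatewise 1-Lipschitz. From $d$ fresh samples of rate $p/d$, one can construct a local map $Q$ that is multi-affine in $d'$ arguments, is $(s',s'\sqrt\theta)$-regular, and satisfies*
$$\|Q(\mathbf 1)-\rho(P(\mathbf 1))\|_{L^2}\le\varepsilon.$$

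*Proof.* Put $K=2d/p$ and $L=\lceil4Ks^2/\varepsilon^2\rceil$. Let $y^1,\dots,y^d$ be the new independent samples, and let $\mu^1,\dots,\mu^d$ be any further fresh, independent, 2-bounded weights. For $t\in[0,1]^d$ define
$$G(t)=\mathbb E_\beta\,\rho\big(P(\beta^1,\dots,\beta^d)\big),\qquad\beta^r=\beta\big(y^r+t_r(\mu^r-y^r)\big),$$
with separate binomial variables for each $r$. This is a polynomial in the vectors $y^r+t_r(\mu^r-y^r)$. For $t\in[0,1]^d$, the $\beta^r$ are $K$-bounded weights, independent of each other and of $P$.

If every $\mu^r=\mathbf 1$ and every $t_r=1$, the entries of the $\beta^r$ have variance at most $K/L$. In this case (2) and (5) give
$$\|G(1,\dots,1)-\rho(P(\mathbf 1))\|_{L^2}\le s\sqrt{K/L}\le\varepsilon/2.\tag{6}$$
We will approximate this endpoint value by a bounded number of Taylor coefficients at $t=0$.

*Step 1: Chebyshev coefficients for exponentials.* Condition on $P$ and fix an output coordinate $i$. For $\psi:\mathbb R\to\mathbb C$, expand
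$$G_\psi(t)=\mathbb E_\beta\,\psi\big(P_i(\beta^1,\dots,\beta^d)-P_i(\mathbf 1)\big)=\sum_{j\in\mathbb Z_{\ge0}^d}a_j(\psi)\prod_rT_{j_r}(t_r).$$
Write $|j|=\max_rj_r$ and $R=1+\eta$, with $\eta$ from Lemma 4.2.

Take $\psi(v)=e^{\mathrm i\lambda v}$ with $\lambda$ real, and choose $r$ with $j_r=|j|$. Keep the other coordinates of $t$ in $[0,1]$. Given the other vectors $\beta^{r'}$, the function $P_i$ is affine in $\beta^r$, with coefficients independent of $(y^r,\mu^r)$. Lemma 4.2 and Jensen's inequality therefore give $\|G_\psi(t)\|_{L^2}\le1$ for $t_r\in E_R$. Integrating over $\partial E_R$ in $t_r$, and over $[0,1]$ in the other variables, yields
$$\|a_j(e^{\mathrm i\lambda\,\cdot})\|_{L^2}\le2^dR^{-|j|}\quad\text{for all }\lambda\in\mathbb R.\tag{7}$$

*Step 2: Lipschitz functions.* Now take $\psi(v)=\rho_i(P_i(\mathbf 1)+v)-\rho_i(P_i(\mathbf 1))$, where $\rho_i$ is the $i$th component of $\rho$. For $U>0$, let $\psi_1$ be $\psi$ times the trapezoid equal to $1$ on $[-U,U]$ and to $0$ outside $[-2U,2U]$.

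The function $\psi_1$ is 3-Lipschitz and supported in $[-2U,2U]$. By Cauchy-Schwarz and Plancherel, its Fourier transform has $L^1$ norm $O(U)$. The remainder satisfies $|\psi(v)-\psi_1(v)|\le v^2/U$. Applying (7) to $\psi_1$, and the fourth moment bound in (2) to the remainder, gives
$$\|a_j(\psi)\|_{L^2}\le2^d\big(O(U)R^{-|j|}+(2K)^{2d}s_i^2/U\big).$$
With $U=(2K)^ds_iR^{|j|/2}$, this is $O\big((4K)^ds_iR^{-|j|/2}\big)$. If $s_i=0$, the coefficient vanishes. The scale $s_i$ appears only in the analysis, so the estimator need not know it.

Square, sum over $i$, and average over $P$ using (5). The vector Chebyshev coefficients $a_j$ of $G-\rho(P(\mathbf 1))$ then satisfy
$$\|a_j\|_{L^2}\le\Lambda R^{-|j|/2},\qquad\Lambda=C_0(4K)^ds,$$
for an absolute constant $C_0\ge2$. By (4) and Lemma 4.1, $|G(t)-\rho(P(\mathbf 1))|_*\le2(2K)^d\theta$ on $[0,1]^d$. Hence $|a_j|_*\le\Lambda\theta$. Since also $|a_j|_*\le\|a_j\|_{L^2}$, taking the geometric mean gives
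$$|a_j|_*\le\Lambda\sqrt\theta\,R^{-|j|/4}.$$

*Step 3: the diagonal.* Let $g(t)=G(t,\dots,t)-\rho(P(\mathbf 1))$. On the ellipse $E=E_{R^{1/(8d)}}$ we have $\prod_r|T_{j_r}(t)|\le R^{|j|/8}$. Put $\Lambda'=\Lambda\sum_jR^{-|j|/8}<\infty$. Summing the expansion gives
$$\|g(t)\|_{L^2}\le\Lambda',\qquad|g(t)|_*\le\Lambda'\sqrt\theta\qquad(t\in E).\tag{8}$$

*Step 4: continuation from $0$ to $1$.* Choose $h>0$ so that $E$ contains the $2h$-neighborhood of $[0,1]$. Put
$$\alpha=1-e^{-1/h},\qquad\varphi(w)=-h\log(1-\alpha w),\qquad r_0=\frac{1+\alpha}{2\alpha}>1.$$
Then $\varphi(0)=0$ and $\varphi(1)=1$. For $|w|\le r_0$ we have $|\operatorname{Im}\varphi|\le\pi h/2$ and $-h\log2\le\operatorname{Re}\varphi\le1+h\log2$, so $\varphi(w)\in E$.

Expand $G(\varphi(w),\dots,\varphi(w))=\sum_{a\ge0}G_aw^a$. Because $\varphi(0)=0$, the coefficient $G_a$ is a real polynomial of degree at most $a$ in $\mu=(\mu^1,\dots,\mu^d)$. It is determined by $P$, $\rho$ and the samples. Choose $J\ge1$ with $\Lambda'r_0^{-J}/(r_0-1)\le\varepsilon/2$, and let $Q_0(\mu)=\sum_{a\le J}G_a$. Cauchy's formula and (8) give
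$$\|Q_0(\mu)-G(1,\dots,1)\|_{L^2}\le\varepsilon/2,\tag{9}$$
$$\|Q_0(\mu)-\rho(P(\mathbf 1))\|_{L^2}\le(J+1)\Lambda',\qquad|Q_0(\mu)|_*\le(J+2)\Lambda'\sqrt\theta.\tag{10}$$

*Step 5: polarization.* Apply (1) to each of the $d$ arguments of $Q_0$ separately. The result is a multi-affine map $Q$ in $d'=dJ$ arguments with $Q(\mathbf 1)=Q_0(\mathbf 1)$. Its accuracy follows from (6) and (9).

Averages over disjoint groups of independent 2-bounded weights are again independent 2-bounded weights. So $Q(\nu)$ is an affine combination of values covered by (10), with coefficients of total absolute value at most $6^{dJ}$. Regularity follows with $s'=2\cdot6^{dJ}(J+2)\Lambda'$.

Finally, $\beta(v)$ vanishes wherever $v$ does. When all $y^r$ and $\mu^r$ are supported in $S$, the polynomial $G$ therefore uses only values of $P$ at arguments supported in $S$. Hence $Q$ is local. □

**Theorem 4.1.** *For every $D$ and $p,\varepsilon\in(0,1)$ there is $\tau>0$ with the following property. For every $B$ there is a random set $S\subseteq[B]$ with $\mathbb E|S|\le pB$, such that every network $f$ of depth $D$ has an estimator $\hat f$ satisfying*
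$$\Big\|\hat f-f\Big(z+\sum_bx_b\Big)\Big\|_{L^2}\le\varepsilon$$
*whenever the $x_b$ are pairwise orthogonal and satisfy (3). The estimator uses only $z$, the vectors $(x_b)_{b\in S}$, and the random choices that generated $S$.*

*Proof.* Start from $P(\nu)=W_1(z+\sum_b\nu_bx_b)$. This map is local. For a 2-bounded weight, independence gives $\|P(\nu)-P(\mathbf 1)\|_{L^2}\le1$, and orthogonality gives $H(P(\nu))\le2$. Thus $P$ is $(1,2\tau)$-regular.

Apply Lemma 4.3 to each layer, with total rate $p/(D+1)$ and accuracy $\varepsilon/(2D)$. After each application, multiply by the next weight matrix, or by $u^\top$ at the end. These multiplications preserve locality and regularity. The errors add, because all layers are 1-Lipschitz.

We obtain a local scalar map $q$, multi-affine in some number $d$ of arguments, with
$$\Big\|q(\mathbf 1)-f\Big(z+\sum_bx_b\Big)\Big\|_{L^2}\le\varepsilon/2.$$
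It is $(C,C\tau^{2^{-D}})$-regular, where $d$ and $C$ depend only on $D,p,\varepsilon$. The hypothesis $\theta\le1$ holds at each stage if $\tau$ is small.

Draw $d$ more independent samples of rate $1/K$, where $K=(D+1)d/p$, and set $\hat f=q(y^1,\dots,y^d)$. Multi-affinity gives $\mathbb E[\hat f\mid q]=q(\mathbf 1)$. By Lemma 4.1 and (4),
$$\|\hat f-q(\mathbf 1)\|_{L^2}\le\operatorname{Var}(\hat f)^{1/2}\le2(2K)^dC\tau^{2^{-D}},$$
which is at most $\varepsilon/2$ for small $\tau$. Let $S$ be the union of the supports of all samples. Their rates sum to $p$ and do not depend on $f$. □

**Remark 4.1.** The theorem applies directly to Delsarte-Goethals bases. For $n=2^o$ with $o$ odd, the $DG(o,0)$ frame consists of $n$ mutually unbiased bases of $\mathbb C^n$ [23]. Traceless parts of projections from different bases are orthogonal. Bessel's inequality then shows that $\sum_\phi|\langle x,\phi\rangle|^4$ has mean at most $2/n$ over a random basis, for $\|x\|\le1$. Take the pieces $\langle x,\phi\rangle\phi$ and the network $f\circ\operatorname{Re}$. For large $n$, an arbitrarily small random fraction of one random basis suffices to evaluate $f$, with no sparsity assumption.

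### 4.3. Compressed Learning via Subsampled Buckets

We now produce the pieces in Theorem 4.1 from nonadaptive linear measurements of a sparse signal.

**Theorem 4.2.** *For every $D$ and $\delta,\gamma,\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all $n\ge2$ and $1\le k\le n$.*

*(a) There is a random matrix $A$ with at most $\delta k+C\log n$ rows for which every network $f$ of depth $D$ has a decoder $\hat f$ with*
$$\Pr\big[|\hat f(Ax)-f(x)|>\gamma\big]\le\varepsilon$$
*for each $k$-sparse $x$ with $\|x\|\le1$.*

*(b) There is a random matrix $A$ with at most $\delta k\log(en/k)+C\log n$ rows for which every network $f$ of depth $D$ has a decoder $\hat f$ with*
$$\Pr\big[|\hat f(Ax)-f(x)|>\gamma+9\sigma_k(x)\big]\le\varepsilon$$
*for each $x$ with $\|x\|\le1$.*

*In both cases the decoder knows the random choices that generated $A$.*

*Proof.* Put $\zeta=\varepsilon/7$ and $p=c\delta\zeta$, for a small absolute constant $c$. Let $\tau$ be given by Theorem 4.1 for rate $p$ and accuracy $\gamma\sqrt\zeta/10$. Set $B=\lceil2/(\zeta\tau^4)\rceil$ and $\kappa=1/(2\sqrt B)$. The random ingredients below are chosen independently.

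*Large coordinates.* Let $A_0$ have $m_0=O(\kappa^{-2}\log(n/\zeta))$ rows and independent $N(0,1/m_0)$ entries. Bernstein's inequality and a union bound give $\|A_0^\top A_0x-x\|_\infty\le\kappa$, except with probability $\zeta$. Let $z$ be $A_0^\top A_0x$ soft-thresholded at level $\kappa$. The residual $v=x-z$ then satisfies
$$|v_j|\le\min\{|x_j|,2\kappa\}\quad\text{for all }j.$$

*Buckets.* Assign the coordinates independently and uniformly to $B$ buckets. Let $v^{(b)}$ be the restriction of $v$ to bucket $b$. Then
$$\mathbb E\sum_b\|v^{(b)}\|^4\le4\kappa^2+1/B\le\zeta\tau^4,$$
so the sum is at most $\tau^4$, except with probability $\zeta$.

Let $T$ index the $k$ largest entries of $x$ in absolute value, and put $\lambda=\log(B/\zeta)$. A binomial variable $X$ satisfies $\Pr[X\ge2\mathbb EX+\lambda]\le e^{-\lambda}$. Hence, except with probability $2\zeta$, every bucket contains at most $k'=\lceil2k/B+\lambda\rceil$ elements of $T$, and at most $2n/B+\lambda\le k'n/k$ coordinates in all.

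*Local recovery.* Assign to every bucket a matrix $\Phi_b$ acting on its coordinates. Let $\hat v^{(b)}$ minimize $\|\Phi_bw-\Phi_bv^{(b)}\|$ over $k'$-sparse vectors $w$ supported in the bucket. Let $e^{(b)}$ be the part of $v^{(b)}$ outside $T$.

For (a), use a Vandermonde matrix with $2k'$ rows and distinct nodes. It is injective on $k'$-sparse vectors, so $\hat v^{(b)}=v^{(b)}$.

For (b), use a normalized Gaussian matrix with $O(k'\log(en/k))$ rows. Since $k'\ge\lambda$, the standard restricted isometry and concentration bounds [22] give, except with probability $\zeta/B$,
$$\|\Phi_bw\|\ge\tfrac12\|w\|\ \text{ for all $2k'$-sparse $w$ in the bucket},\qquad\|\Phi_be^{(b)}\|\le2\|e^{(b)}\|.$$
Comparing the minimizer with $v^{(b)}-e^{(b)}$ shows that these two vectors differ by at most $8\|e^{(b)}\|$.

In both cases $\|\hat v^{(b)}-v^{(b)}\|\le9\|e^{(b)}\|$ for all $b$. Consequently
$$\Big\|x-z-\sum_b\hat v^{(b)}\Big\|\le9\sigma_k(x),\qquad\|\hat v^{(b)}\|\le10\|v^{(b)}\|.\tag{11}$$

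*The matrix.* Draw $S$ from Theorem 4.1. Except with probability $\zeta$, we have $|S|\le pB/\zeta$. In that case let $A$ consist of $A_0$ and the matrices $\Phi_b$ with $b\in S$. Otherwise let $A=A_0$. Since $Bk'\le2k+B(\lambda+1)$, the stated row counts follow for small $c$.

*The decoder.* From $Ax$ we compute $z$. Subtracting its contribution from the other measurements gives $\hat v^{(b)}$ for $b\in S$. The vectors $\hat v^{(b)}/10$ are defined for all $b$, are independent of the choices that generated $S$, have disjoint supports, and satisfy (3).

Apply Theorem 4.1 to these vectors, with known vector $z/10$ and network $f(10\,\cdot)/10$. This estimates $f(z+\sum_b\hat v^{(b)})$ within $\gamma$, except with probability $\zeta$. Since $f$ is 1-Lipschitz, (11) gives the claimed accuracy. The failure probabilities total at most $7\zeta=\varepsilon$. □

The network need not be known in advance. It can be selected from compressed training data.

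**Corollary 4.1.** *Let $\mathcal F$ be a finite family of networks of depth $D$. Let $A$ be as in Theorem 4.2(b), or as in Theorem 4.2(a) if the data are $k$-sparse. Given $M$ independent examples $(Ax_i,l_i)$, choose the classifier $\operatorname{sign}\hat f$, $f\in\mathcal F$, with the fewest training errors. For any $\zeta\in(0,1/2)$, with probability at least $1-2\zeta$ its true error is at most*
$$\min_{f\in\mathcal F}\Pr\big[lf(x)\le\gamma+9\sigma_k(x)\big]+\frac\varepsilon\zeta+\sqrt{\frac{2\log(2|\mathcal F|/\zeta)}M}.$$

*Proof.* Fix the minimizing $f$. By Fubini's theorem and Markov's inequality, with probability at least $1-\zeta$ its decoder fails on a set of $\mathcal D$-measure at most $\varepsilon/\zeta$. Now condition on the choices that generated $A$, and apply Hoeffding's inequality to the $|\mathcal F|$ classifiers. □

**Remark 4.2.** Each value of $Q$ in Lemma 4.3 is a linear combination of at most $(L+1)^{Bd}$ values of $\rho\circ P$, with coefficients that do not depend on the network or the signal. In Theorem 4.2, $B$ is a constant. So after local recovery, the decoder consists of boundedly many linearly coupled copies of $f$ with shared parameters. The constants grow by at most a fixed number of exponentials per layer, so $C$ is bounded by a tower of height $O(D)$ in $1/(\delta\gamma\varepsilon)$.

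### 4.4. Application: Texture Classification

The texture task in [1] compares horizontal and vertical wavelet coefficients. A model of this task shows the limits of Theorem 4.2.

Take $r$ groups of $N$ coordinates, where $N\ge2$ is a power of two, and call each coordinate horizontal or vertical. Let $x_+$ and $x_-$ be the corresponding restrictions of $x$. Let $W$ apply the normalized Walsh-Hadamard transform to each group. The vote
$$f(x)=\frac{\|Wx_+\|_1-\|Wx_-\|_1}{\sqrt{2rN}}\tag{12}$$
is a network of depth one.

Call an $m\times n$ matrix *flat* if the orthogonal projection $\Pi$ onto its real row space has $\Pi_{aa}\le2m/n$ for all $a$. For a complex matrix, this space is spanned by the real and imaginary parts of the rows. Real unit-norm tight frames are flat. Gaussian matrices are flat with high probability once $m$ exceeds a constant times $\log n$.

Delsarte-Goethals frames are also flat. Their unnormalized columns form a group [23], so their rows are multiples of characters. The complexified real row space is then spanned by at most $2m$ characters, and $\Pi$ has constant diagonal.

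**Theorem 4.3.** *There are absolute constants $c,n_0>0$ with the following property. Let $A$ be a random $m\times n$ matrix with $m\ge1$, and let $k\le n$. In each case below there are a distribution $\mathcal D$ and a function $f$ such that $lf(x)\ge1/4$ always, but $\mathbb E_A\operatorname{err}(A,\mathcal D)\ge0.4$.*

*(a) If $m\le c\min\{k,\log n\}$, this holds with $k$-sparse data and a network of depth one.*

*(b) If $A$ is flat with probability at least $0.99$, $n\ge\max\{k^4,n_0\}$ and $m\le ck\log n$, this holds with $\sigma_k(x)\le0.01$ and a network of depth one.*

*(c) If $m\le ck$, this holds with $k$-sparse data and a 1-Lipschitz function.*

*Proof.* We use one construction in all three cases. Take $r$ groups of $N$ unit vectors $u_a$, with different groups orthogonal. Split each group into pairs, and color the members of each pair $+$ and $-$ in an independent random order. Given a uniform label $l$, choose $a_j$ independently and uniformly among the vectors of color $l$ in group $j$. Put
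$$x=\frac1{2\sqrt r}\sum_{j=1}^ru_{a_j}+\xi,$$
where $\xi$ is independent centered Gaussian noise with $\mathbb E\|\xi\|^2=10^{-6}$. When the $u_a$ are coordinate vectors, (12) satisfies $lf(x)\ge1/(2\sqrt2)-\|\xi\|$.

Fix $A$ and let $\Sigma$ be the covariance of $A\xi$. Call $a$ *good* if $Au_a/(2\sqrt r)=\Sigma^{1/2}v_a$ for some $v_a$ with $\|v_a\|^2\le V$. Let $\mathrm{TV}$ be the total variation distance between the laws of $Ax$ under the two labels. We claim that, on average over colorings,
$$\mathbb E\,\mathrm{TV}\le r\sqrt{e^V/N}+\#\{a\text{ not good}\}/N.\tag{13}$$
Change the label in one group at a time. The other groups add an independent vector, which cannot increase the distance. Each index that is not good contributes at most $1/N$. For a good index, the likelihood ratio $L_a$ against $N(0,\Sigma)$ is nonnegative and has second moment at most $e^V$. The good indices of the group contribute at most $N^{-1}\|\sum_a\pm L_a\|_{L^2}$. Independence between pairs bounds the mean of this quantity by $\sqrt{e^V/N}$. This proves (13).

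It suffices to make (13) at most $0.1$ on average. The best error is then at least $0.45$. Replacing $\xi$ by zero when $\|\xi\|>0.01$ lowers that error by at most $0.01$, and it ensures the norm and margin conditions. A failure of flatness costs at most another $0.01$ in (b). Averaging over $A$ and then fixing the random choices that define $\mathcal D$ gives the result.

*(a)* Take $r=1$, coordinate vectors, and $n/2<N\le n$. Let $\xi=10^{-3}(k-1)^{-1/2}\sum_{i=1}^{k-1}g_ie_{t_i}$, with independent standard normal $g_i$ and uniform $t_i\in[N]$. Then $x$ is $k$-sparse. Reveal the $t_i$ to the classifier and apply (13) conditionally on them.

Let $\Gamma=\sum_iA_{t_i}A_{t_i}^\top$, where $A_a$ denotes column $a$. For uniform $a$, the leverage $h=A_a^\top(\Gamma+A_aA_a^\top)^+A_a$ has mean at most $m/k$, because the $k$ exchangeable leverages sum to at most $m$. With probability at least $0.95$, we thus have $h\le20m/k\le1/2$. In that event $A_a$ lies in the range of $\Gamma$, and
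$$A_a^\top\Gamma^+A_a=\frac h{1-h}\le\frac{40m}k.$$
So $a$ is good for $V=10^7m$. For small $c$, (13) is at most $\sqrt2\,n^{-1/4}+0.05\le0.1$, since $m\ge1$ forces $\log n\ge1/c$.

*(b)* Take $r=k$, coordinate vectors, $n/(2k)<N\le n/k$, and $\xi\sim N(0,10^{-6}I/n)$. For flat $A$ we may take $\|v_a\|^2=10^6n\Pi_{aa}/(4k)$, so every index is good for $V=10^6m/k$. For small $c$ we have $e^V\le n^{1/8}$. Then (13) is at most $\sqrt2\,n^{-1/16}$, which is below $0.1$ for $n\ge n_0$.

*(c)* Work in the first $k$ coordinates, with $r=1$ and $\xi\sim N(0,10^{-6}I/k)$. Choose $N\ge e^{c'k}$ unit vectors at pairwise distance at least $1.2$, where $c'>0$ is absolute, and apply a uniformly random rotation. Let $f$ be half the distance to the negative centers $u_a/2$ minus half the distance to the positive centers. It is 1-Lipschitz and has margin at least $0.3$ at the centers.

The mean of the least $\|v_a\|^2$ is at most $10^6m/4$. For $V=10^7m$, the expected fraction of indices that are not good is at most $1/40$. For small $c$, the first term of (13) is at most $e^{-c'k/4}\le0.05$. □

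Theorem 4.2(b) with $\gamma=0.1$ solves the problem in (b) using $o(k\log n)$ rows as $k\to\infty$. Flat matrices therefore lose an unbounded factor. Part (c) shows that the saving depends on the layered structure of the classifier and does not follow from its margin alone.

**Corollary 4.2.** *Fix $D\ge1$ and $0<\gamma<1/4$. As $k\to\infty$ with $n\ge k$,*
$$m^*(k,n)=o(k)\quad\text{if and only if}\quad\log n=o(k).$$

*Proof.* Theorem 4.2(a), applied for every $\delta>0$, gives sufficiency. Theorem 4.3(a) gives necessity. □

## 5. CONCLUSION

We showed that spectrally normalized networks of bounded depth can be evaluated and learned in the measurement domain with a vanishing fraction of the measurements needed for recovery. The result holds at every width and for every distribution of sparse data. For exactly sparse data, $\log n=o(k)$ is both necessary and sufficient for this saving.

The result is asymptotic, and its constants are far too large for practical use. We have not determined the optimal rate at which $m^*/k$ tends to zero, and Corollary 4.1 does not provide an efficient training algorithm. Noise in the signal is covered by Theorem 4.2(b), but adversarial noise in the retained measurements is not.
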